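# Black-box query complexity of the Gram matrix for graph kernels encoding all subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph kernels of Kishi et al. compare histograms of a feature computed on all induced subgraphs. A classifier needs the kernel on every pair in a data set, and those authors asked whether a superposition over the whole data set can make this Gram matrix cheap. We answer the question for algorithms that, like theirs, use the encoding function as a black box. Consider $M\ge4$ graphs on $n$ vertices, a feature with $a\le 2^{n/3}$ possible values, and a fixed entrywise error below $1/4$. For large $a$, we prove that $\Omega(\min\{M^{4/3}a^{1/3},M\sqrt a\})$ quantum queries are necessary, and we give an algorithm that attains this bound up to logarithmic factors. The classical query complexity is $M\sqrt a$ up to a logarithmic factor. Hence the polynomial quantum advantage shrinks as the data set grows and disappears at $M=\sqrt a$. For $5\le M\le\sqrt a$, the lower bound also holds for the predictions of a support vector machine with penalty $C\ge3$, whether or not the Gram matrix is formed.

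## Introduction

Kernel methods classify graphs through their Gram matrix, the table of similarities between all pairs of graphs in a data set [1]. Kishi, Satoh, Raymond, Yamamoto and Sakakibara [2] introduced two kernels that take every induced subgraph into account. An encoding function assigns one of $a$ feature values to each subgraph, and the kernels are normalized inner products of the resulting histograms. Their algorithm computes the feature in superposition, removes the index of the subgraph, and applies a swap test or a switch test. With amplitude amplification, one kernel value costs about $\sqrt a$ queries to the encoding function.

For $M$ graphs, this procedure costs about $M^2\sqrt a$ queries. Reference [2] identifies the Gram matrix as a drawback of the method. It proposes to look for an efficient construction starting from the superposition $\sum_l|l\rangle|G_l\rangle$ of all feature states. The proposal is plausible: the superposition is no more expensive than a single feature state, and at fixed precision a Gram matrix is described by only $O(M\log M)$ bits.

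Earlier results do not determine how much can be gained. Lower bounds for index erasure [3,4] do not apply, because a kernel can be estimated without preparing the feature state. Indeed, quantum algorithms for collision statistics work at the scale $a^{1/3}$ [5–7]. The lower bound for set equality [8,9] and the direct sum property [10] give $\Omega(Ma^{1/3})$ for the whole matrix. Finding $M^2$ collisions in a random function takes $\Omega(M^{4/3}a^{1/3})$ queries in the relevant range [11], but that theorem requires the collisions to be output. Analyses of training and inference with quantum kernels [12,13] count uses of a circuit that already prepares the feature state.

In this study, we determine the black-box query complexity of the Gram matrix up to logarithmic factors. For a fixed error below $1/4$ and large $a\le2^{n/3}$, it is $\min\{M^{4/3}a^{1/3},M\sqrt a\}$. The main result is the lower bound. It says that the cost *per graph* must grow with the size of the data set until it reaches the cost of classical sampling. For $M\le\sqrt a$, we show that the predictions of the classifier are subject to the same bound. These results concern algorithms that work for every encoding function. They do not exclude faster methods tailored to a particular one.

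The lower bound uses Zhandry's compressed oracle [14] for product distributions [11] inside an adversary argument [15]. We use superpositions over completions of a partial record, as in Refs. [16,17], and a map between the purifications of two input distributions, in the spirit of Refs. [9,18]. The idea of hiding an *absent* collision comes from the lower bound for surjectivity [19]. The new ingredient is a weight on the record that accounts for collisions among all $M$ functions at once.

## Results

### Query model for the Gram matrix

Let $G_1,\dots,G_M$ be graphs on $n$ vertices. A string $x\in\{0,1\}^n$ specifies an induced subgraph, whose feature is $f_l(x)=E(G_l,x)$. The features lie in a set $Y$ of $a$ bit strings, which we call labels. One query is the operation
$$|l,x,z\rangle\mapsto|l,x,z\oplus f_l(x)\rangle ,$$
so different graphs may be queried in superposition. Put
$$P_l(y)=2^{-n}|f_l^{-1}(y)|,\qquad p_l=\|P_l\|_2 .$$
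The feature state is $|G_l\rangle=p_l^{-1}\sum_yP_l(y)|y\rangle$. The quantity $p_l^2\ge1/a$ is the success probability of the index removal in Ref. [2]. The two kernels of that paper are
$$K_{\rm BH}(l,l')=\frac{\langle P_l,P_{l'}\rangle}{p_lp_{l'}},\qquad
K_{\rm SH}(l,l')=\frac{2\langle P_l,P_{l'}\rangle}{p_l^2+p_{l'}^2}.\tag{1}$$
Both are positive semidefinite with unit diagonal [2]. Throughout, $K$ denotes either one.

An algorithm *estimates the Gram matrix within* $\epsilon$ if, for every tuple of functions $f_1,\dots,f_M$, with probability at least $2/3$ it outputs all entries of $K$ with additive error at most $\epsilon$. We count only queries. Implied constants may depend on $\epsilon$, and $\tilde O$ also hides powers of $\log(Ma)$.

### Data sets with hidden complementary pairs

Put $h=\lfloor a/2\rfloor$ and identify $2h$ of the labels with $[2h]$. Take $4k$ functions, indexed by two disjoint sets $\mathcal A$ and $\mathcal B$ of size $2k$. For a matching $\mu$ between $\mathcal A$ and $\mathcal B$, define the distribution $\mathcal D_\mu$ as follows.

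1. Choose sets $S_l\subset[2h]$ of size $h$, uniformly subject to $S_j=[2h]\setminus S_i$ for every $(i,j)\in\mu$.
2. Choose every value $f_l(x)$ independently and uniformly from $S_l$.

Let $K^\mu$ be the matrix with entries $1$ on the diagonal, $0$ on matched pairs, and $1/2$ elsewhere. It approximates the Gram matrix. All proofs are given in the Supplementary Information.

**Lemma 1.** *Fix $0<\beta<1$. Let $2^n\ge a^3$ and $1\le k\le\beta\sqrt h/20$. Draw $4k$ functions from $\mathcal D_\mu$, together with up to $k$ further unmatched functions drawn in the same way. The kernel vanishes on matched pairs. With probability $1-o(1)$ as $a\to\infty$, uniformly in $n$, $k$ and $\mu$,*
$$\max_l\sum_{l'}|K(l,l')-K^\mu(l,l')|\le\beta .$$

Thus the Gram matrix reveals the size of the matching. The next lemma says that this size is hard to find. Let $\mathcal D_k$ and $\mathcal D_{k+1}$ denote $\mathcal D_\mu$ for a uniformly random matching with $k$ and $k+1$ pairs, respectively.

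**Lemma 2.** *Let $1\le k\le\sqrt h$. A quantum algorithm that distinguishes $\mathcal D_k$ from $\mathcal D_{k+1}$, with error probability at most $2/5$ on each, makes $\Omega(k^{4/3}h^{1/3})$ queries.*

The informal reason is as follows. A collision between $f_i$ and $f_j$ excludes $(i,j)$ from the matching. Collisions become easier to find as more functions are involved, but a typical collision excludes only one of about $k^2$ candidate pairs. The algorithm cannot tell in advance which pair needs attention.

### Toy example

Take $k=1$, $h=2$, $\mathcal A=\{1,2\}$ and $\mathcal B=\{3,4\}$, with exactly uniform histograms on
$$S_1=\{1,2\},\quad S_2=\{1,3\},\quad S_3=\{3,4\},\quad S_4=\{1,4\}.$$
Then $K(1,3)=0$, and the other five pairs have kernel value $1/2$. Replacing $S_4$ by $\{2,4\}$ changes $K(2,4)$ to $0$ and leaves the other five values unchanged. Lemma 2 bounds the cost of detecting one such additional zero in a large matrix.

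### Lower bounds for the Gram matrix and the classifier

Lemmas 1 and 2 apply to groups of up to a constant times $\sqrt a$ graphs. A larger data set can be divided into independent groups, which gives the main result.

**Theorem 1.** *Fix $0<\epsilon<1/4$. Let $a$ be sufficiently large in terms of $\epsilon$, and let $2^n\ge a^3$ and $M\ge4$. Every quantum algorithm that estimates the Gram matrix within $\epsilon$ makes*
$$\Omega\big(\min\{M^{4/3}a^{1/3},\,M\sqrt a\}\big)$$
*queries.*

The condition $2^n\ge a^3$ holds for large $n$ whenever the feature has $O(\log n)$ bits, as in Ref. [2].

One might hope to avoid this cost by running the classifier on the quantum computer without forming the Gram matrix. Consider the $C$-support vector machine (SVM) used in Ref. [2], with training classes $\chi_l=\pm1$. It maximizes
$$\sum_l\chi_l\lambda_l-\frac12\sum_{l,l'}\lambda_l\lambda_{l'}K(l,l')
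\quad\text{subject to}\quad 0\le\chi_l\lambda_l\le C,\quad\sum_l\lambda_l=0 .$$
A test graph $j$ is classified by the sign of its decision value $\sum_l\lambda_lK(l,j)+b_0$, where $b_0$ is the optimal bias.

**Theorem 2.** *Let $a$ be sufficiently large, $2^n\ge a^3$, $5\le M\le\sqrt a$ and $C\ge3$. Suppose that a quantum algorithm is given known training classes and black-box access to at most $M$ training and test graphs in total. Suppose also that, with probability at least $2/3$, it outputs the class that the $C$-SVM assigns to every test graph. Then it makes $\Omega(M^{4/3}a^{1/3})$ queries in the worst case. This holds even under the promise that the SVM is unique and every test decision value has absolute value at least $1/5$.*

### Comparison with classical sampling

Reference [2] compares its algorithm with a sampler that approximates the entire histogram in the $L_1$ norm. Kernel values require much less. The standard collision estimator [20] needs about $\sqrt a$ samples from each graph, and the same samples serve for all pairs.

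**Theorem 3.** *For $M\ge2$ and $0<\epsilon<1$, a classical algorithm estimates the Gram matrix within $\epsilon$ using $O(M\sqrt a\,\epsilon^{-2}\log M)$ queries. Under the assumptions of Theorem 1, every classical algorithm needs $\Omega(M\sqrt a)$ queries.*

Therefore, for $M\ge\sqrt a$, no black-box quantum algorithm improves on classical sampling by more than a logarithmic factor.

### Quantum algorithm attaining the lower bound

For smaller data sets, a quantum advantage remains. Our algorithm stores for each graph a table of $r$ indexed samples in superposition. A quantum walk uses these tables to evaluate one kernel entry with $\tilde O(\sqrt{a/r})$ queries. We then reverse the walk, which restores the tables. A prediction procedure recovers the whole matrix from $\tilde O(M^{3/2})$ coherent entry evaluations. The total cost is
$$\tilde O\big(Mr+M^{3/2}\sqrt{a/r}\big),$$
and we choose $r\approx(Ma)^{1/3}$.

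**Theorem 4.** *For every fixed $0<\epsilon<1$ and all $M\ge2$, a quantum algorithm estimates the Gram matrix within $\epsilon$ using $\tilde O(\min\{M^{4/3}a^{1/3},M\sqrt a\})$ queries.*

The upper bounds in Theorems 3 and 4 use $a$ only through the inequality $p_l^2\ge1/a$. Hence $a$ may be replaced by the inverse of any known lower bound on the success probability of index removal, such as the refined bound in Theorem 2 of Ref. [2].

The table summarizes the costs under the assumptions of Theorem 1, omitting logarithmic factors.

| Method | $M\le\sqrt a$ | $M\ge\sqrt a$ |
|---|---|---|
| Swap or switch test for each entry [2] | $M^2\sqrt a$ | $M^2\sqrt a$ |
| Optimal classical algorithm | $M\sqrt a$ | $M\sqrt a$ |
| Optimal quantum algorithm | $M^{4/3}a^{1/3}$ | $M\sqrt a$ |

## Discussion

We have determined, up to logarithmic factors, how far the black-box method of Ref. [2] can be improved for a whole data set at fixed precision. The best possible quantum speedup is a factor of about $(\sqrt a/M)^{1/3}$ when $M\le\sqrt a$, and at most logarithmic beyond that point. Any scheme that prepares $\sum_l|l\rangle|G_l\rangle$ from the oracle and then processes it is a query algorithm, so Theorem 1 applies to it.

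Our hard functions do not arise from the vertex, edge and degree counts used in the experiments of Ref. [2]. The lower bounds show that a further improvement must exploit the structure of the encoding or the data, or accept a weaker guarantee, such as a small average error over the entries.

Theorem 4 concerns queries only, and its prediction procedure, as written, takes exponential time. We have not determined the logarithmic factors, the dependence on $\epsilon$, or the complexity for $1/4\le\epsilon<1/2$.

## Supplementary Information

We first derive the theorems from the lemmas. We then prove Lemma 2, and finally Lemma 1 and the auxiliary Lemmas 3–6.

### Proof of theorems

**Proof of Theorem 1.** Put $\beta=1/4-\epsilon$ and
$$k=\min\{\lfloor M/4\rfloor,\lfloor\beta\sqrt h/20\rfloor\}\ge1 .$$
Define a partial function $F$ on tuples of $4k$ functions. It is defined when every kernel value is either zero or greater than $2\epsilon$, and the number of unordered pairs with value zero is $k$ or $k+1$. Its value is that number.

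By Lemma 1, an input drawn from $\mathcal D_k$ or $\mathcal D_{k+1}$ lies in the domain of $F$ and has the corresponding value, with probability $1-o(1)$. By Lemma 2, the bounded-error quantum query complexity of $F$ is $\Omega(k^{4/3}h^{1/3})$.

We use the following consequence of the strong direct product theorem [10]. For a partial function on strings over a finite alphabet, computing $s$ separate instances with overall success probability $2/3$ requires $\Omega(s)$ times the bounded-error quantum query complexity of one instance.

Place $s=\lfloor M/4k\rfloor\ge M/8k$ instances of $F$ among the $M$ functions, and make any remaining functions constant. An estimate of the Gram matrix solves all the instances, since within an instance an entry is zero exactly when its estimate is at most $\epsilon$. The number of queries is therefore $\Omega(M(kh)^{1/3})$. Finally, $k=\Omega(\min\{M,\sqrt a\})$. ∎

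**Proof of Theorem 2.** Put $\beta=1/100$ and $k=\min\{\lfloor M/5\rfloor,\lfloor\beta\sqrt h/20\rfloor\}$, so that $k=\Omega(M)$. Given an input from $\mathcal D_\mu$, draw $k$ further unmatched functions, which requires no queries. Use these as training examples of class $-1$. Use the $2k$ functions in $\mathcal A$ as training examples of class $+1$, and those in $\mathcal B$ as test examples.

Assume the conclusion of Lemma 1. The training Gram matrix is $\frac12(I+\mathbf 1\mathbf 1^\top)+Z$, where $Z$ is symmetric with absolute row sums at most $\beta$. In particular, the training Gram matrix is positive definite.

Let $H=I-\mathbf 1\mathbf 1^\top/3k$. The map
$$\lambda\mapsto2H(\chi-Z\lambda)$$
is a contraction in the maximum norm with constant at most $4\beta$. Let $\lambda$ be its fixed point, and let $b_0$ be the mean of the entries of $\chi-Z\lambda$. Then $\mathbf 1^\top\lambda=0$ and $K\lambda+b_0\mathbf 1=\chi$.

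The mean of $\chi$ is $1/3$, so $2H\chi$ has entries $4/3$ on class $+1$ and $-8/3$ on class $-1$. It follows that
$$\|\lambda\|_\infty\le\frac{8/3}{1-4\beta}<3,\qquad
\|\lambda-2H\chi\|_\infty\le12\beta,\qquad|b_0-\tfrac13|\le3\beta .$$
Thus $0<\chi_l\lambda_l<C$ for all $l$, and $(\lambda,b_0)$ satisfies the optimality conditions of the SVM. It is the unique solution, by positive definiteness and because these inequalities are strict.

Since $\mathbf 1^\top\lambda=0$, an unmatched test function has decision value within $3\beta$ of $b_0$. A test function matched to $i$ has decision value within $3\beta$ of $b_0-\lambda_i/2$. These values are within $12\beta$ of $1/3$ and $-1/3$, respectively, so the promise holds. The number of test functions assigned to class $-1$ is $|\mu|$. The algorithm therefore distinguishes $\mathcal D_k$ from $\mathcal D_{k+1}$ with error at most $1/3+o(1)$, and Lemma 2 applies. ∎

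**Proof of Theorem 3.** For the upper bound, put $\eta=\epsilon/3$ and $\Lambda=\lceil12/\eta^2\rceil$. In one trial, draw two independent lists of $\lceil\Lambda\sqrt a\rceil$ samples from each $P_l$. Estimate $\langle P_i,P_j\rangle$ by applying Lemma 4 to the first list of $i$ and the second list of $j$. This includes the case $i=j$.

Each estimate has error at most $\eta p_ip_j$ with probability at least $3/4$. The medians of $O(\log M)$ trials have this accuracy for all pairs with probability at least $0.99$. Lemma 3 completes the upper bound.

For the lower bound, form $\lfloor M/2\rfloor$ independent pairs of functions. In each pair, the first function takes independent uniform values in a random $h$-subset $S$ of $[2h]$. According to a uniform hidden bit, the second takes independent uniform values either in $S$ or in its complement. By Eq. (11) below, the kernel value of a given pair reveals its bit with probability $1-o(1)$.

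If the algorithm makes $T$ queries, some pair receives at most $T/\lfloor M/2\rfloor$ queries on average. Simulate the other pairs, and stop after $t=\lceil20T/\lfloor M/2\rfloor\rceil$ queries to this pair. This guesses its bit with probability at least $2/3-1/20-o(1)\ge0.6$.

We may assume that $t\le\sqrt h$ and that exactly $t$ distinct positions are queried. Write $(h)_t$ for the falling factorial, and fix the random choices of the algorithm. A given sequence of $t$ distinct answers has probability
$$h^{-t}\frac{(h)_t}{(2h)_t}\qquad\text{or}\qquad h^{-t}\frac{(h)_{t'}(h)_{t-t'}}{(2h)_t}$$
in the two cases, where $t'$ of its queries go to the first function. Both are at least $(h)_t/(h^t(2h)^t)$. There are $(2h)_t$ such sequences, so the total variation distance is at most
$$1-\frac{(h)_t}{h^t}\frac{(2h)_t}{(2h)^t}\le\frac{t^2}{h}.$$
Hence $t^2\ge h/5$, and $T=\Omega(M\sqrt a)$. ∎

**Proof of Theorem 4.** By Theorem 3, we may assume $M\le\sqrt a$. Put $\eta=\epsilon/10$ and $\Lambda=\lceil12/\eta^2\rceil$. A list of samples from $P_l$ is specified by classically chosen random addresses, so reading one entry costs one query. A *claw* between two lists is a pair of positions, one in each list, holding the same label.

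*Choosing the list lengths.* Fix $l$ and consider two independent lists of length $s$ from $P_l$. If $sp_l\le1/2$, they have a claw with probability at most $(sp_l)^2\le1/4$. If $sp_l\ge12$, they have a claw with probability at least $3/4$, by Lemma 4. Claw detection takes $\tilde O(s^{2/3})$ queries, by Lemma 5 with $r=\lceil s^{2/3}\rceil$.

Try $s=1,2,4,\dots$ up to $24\sqrt a$, and stop when a majority of $O(\log(Ma))$ fresh trials contain a claw. With probability at least $0.99$, the result satisfies $1/2<sp_l<24$ for every $l$. Multiplying it by $2\Lambda$ gives lengths $s_l$ with
$$\Lambda\le s_lp_l\le48\Lambda .$$
This step costs $\tilde O(Ma^{1/3})$ queries.

*Evaluating an entry.* Choose lists for $O(\log M)$ trials as in the proof of Theorem 3, now with lengths $s_l$. Pad them to the common length $N=\lceil48\Lambda\sqrt a\rceil$ with dummy entries that never count as claws.

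In an accurate trial, the number of claws is at most $2s_is_jp_ip_j$, which is at most the constant $\kappa=2(48\Lambda)^2$. Capping all counts at $\kappa$ therefore leaves the accurate trials unchanged. By Lemma 3, the medians of the capped estimates define a matrix $\tilde K$ within $3\eta$ of $K$, with probability at least $0.99$. Rounding to a constant number of bits keeps it within $\epsilon/3$ of $K$.

Now fix the lists, and apply Lemma 5 with $r=\lceil(Ma)^{1/3}\rceil\le N$. After $\tilde O(Mr)$ preparatory queries, we can evaluate $\tilde K$ coherently with $\tilde O(\sqrt{a/r})$ queries per call, restoring the stored tables each time.

*Recovering the matrix.* Lemma 6 recovers $K$ within $\epsilon$ using $\tilde O(M^{3/2})$ calls. Choose the error $\delta$ in Lemma 5 to be a sufficiently small inverse polynomial in $M$. By the triangle inequality, the final state is then within $0.01$ of the state produced by exact calls. The overall success probability exceeds $2/3$, and the cost is
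$$\tilde O\big(Mr+M^{3/2}\sqrt{a/r}\big)=\tilde O(M^{4/3}a^{1/3}).$$
∎

### Hardness of counting complementary pairs

**Proof of Lemma 2.** Put $R=(kh)^{1/3}$. The assumption $k\le\sqrt h$ gives
$$k\le R\le\sqrt h .$$
We must show that the number $T$ of queries is $\Omega(kR)$. Since $kR\le h$, we may assume $T\le h$. We also take the algorithm to be unitary until its final measurement.

*Step 1: Purifying the input.* Introduce a set register for each $S_l$. For each pair $(l,x)$, introduce a cell with basis $\{\bot\}\cup[2h]$. Initially all cells hold $\bot$, and the set registers hold the uniform superposition over the tuples allowed by $\mu$.

Let $W_{l,x}$ act on cell $(l,x)$, controlled by $S_l$. It exchanges $|\bot\rangle$ with $h^{-1/2}\sum_{y\in S_l}|y\rangle$ and fixes their orthogonal complement. Let $W$ apply $W_{l,x}$ to the cell addressed by the query register. Let $V$ add the content of that cell to the answer register by XOR, doing nothing on $\bot$. We replace each query by $WVW$.

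This is the compressed oracle [11,14], and it simulates $\mathcal D_\mu$ exactly. Indeed, the involution $\prod_{l,x}W_{l,x}$ does not act on the algorithm's registers. It maps the initial state to a purification of $\mathcal D_\mu$ and conjugates $WVW$ to $V$.

Write $\psi^\mu$ for the joint state at a given time. The operators $W$ and $V$ do not depend on $\mu$.

*Step 2: The progress measure.* For an assignment $D$ of contents to the cells, let $L_l$ be the set of labels appearing in the cells of function $l$. Define
$$m_y=|\{l:y\in L_l\}|,\qquad w_l=\sum_{y\in L_l}m_y=\sum_{l'}|L_l\cap L_{l'}|,\qquad Q=\sum_ym_y^2 .$$
In particular, $w_l\ge|L_l|$. Put $\gamma(w)=\max\{0,1-w/R\}$.

For $i\in\mathcal A$ and $j\in\mathcal B$, let $|\sigma(D)\rangle$ be the normalized uniform superposition over pairs $(S_i,S_j)$ with $S_i\supseteq L_i$ and $S_j\supseteq L_j$. Define $|\tau(D)\rangle$ in the same way, with the further condition that $S_i$ and $S_j$ are complementary. A superposition over an empty family is the zero vector. Set
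$$J=\sum_D|D\rangle\langle D|\otimes|\tau(D)\rangle\langle\sigma(D)|,\qquad
\Gamma_{ij}=\gamma(w_i)\gamma(w_j)J ,$$
with the identity on all other registers. The operator $\Gamma_{ij}$ has norm at most one. It commutes with $V$ and with every operator on the algorithm's registers.

Choose a uniform matching $\mu$ of size $k$. Choose unmatched indices $i\in\mathcal A$ and $j\in\mathcal B$ uniformly, and put $\mu'=\mu\cup\{(i,j)\}$. Then $\mu'$ is uniform among matchings of size $k+1$. We will use two facts:

- Given $\mu$, the indices $i$ and $j$ are independent, and each is uniform on $k$ values.
- Given $\mu'$, each of $i$ and $j$ is uniform on $k+1$ values.

Define the progress measure
$$\Phi=\mathbb E\,\langle\psi^{\mu'}|\Gamma_{ij}|\psi^\mu\rangle .$$
Initially $\Gamma_{ij}\psi^\mu=\psi^{\mu'}$, so $\Phi=1$. At the end, let $e,e'\le2/5$ be the two error probabilities. Splitting by the output and applying the Cauchy–Schwarz inequality gives
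$$|\Phi|\le\sqrt{e'(1-e)}+\sqrt{e(1-e')}\le\frac{2\sqrt6}5<0.98 .$$

Only the $2T$ applications of $W$ change $\Phi$. Consider one of them. Let $\psi$ be the state for $\mu$ just before it, and let $\phi$ be the state for $\mu'$ just after it. Since $W=W^\dagger=W^{-1}$, the change in $\Phi$ is $\mathbb E\langle\phi|[\Gamma_{ij},W]|\psi\rangle$. Note that $\psi$ depends only on $\mu$, and $\phi$ only on $\mu'$. It suffices to prove
$$\mathbb E\,|\langle\phi|[\Gamma_{ij},W]|\psi\rangle|=O\!\left(\frac1{kR}\right).\tag{2}$$

*Step 3: A commutator inequality.* A *block* $b$ fixes a basis state of the algorithm, which includes an address $(l,x)$, and the contents of all cells except $(l,x)$. The addressed cell and the set registers remain free. The operators $W$, $\Gamma_{ij}$ and $Q$ preserve each block.

Within a block, the symbols $L_c$, $m_y$, $w_c$ and $Q_b$ denote the values obtained when the addressed cell holds $\bot$. We write the component of a state in the block as
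$$\psi_b=|\bot\rangle\psi_{b,\bot}+\sum_y|y\rangle\psi_{b,y}.$$

Let $\Pi_y$ be the projector onto $y\in S_l$, and put
$$U=h^{-1/2}\sum_y|y\rangle\otimes\Pi_y,\qquad u=|\bot\rangle\otimes I-U .$$
Then $U$ is an isometry, $\|u\|=\sqrt2$, and $W=I-uu^\dagger$ on the block.

For an operator $X=|\bot\rangle\langle\bot|\otimes X_\bot+\sum_y|y\rangle\langle y|\otimes X_y$, define $\partial X=U^\dagger X-X_\bot U^\dagger$. Explicitly,
$$(\partial X)\psi_b=h^{-1/2}\sum_y(\Pi_yX_y-X_\bot\Pi_y)\psi_{b,y}.\tag{3}$$
Expanding the commutator gives $[X,W]=(\partial(X^\dagger))^\dagger u^\dagger-u\,\partial X$. Consequently,
$$|\langle\phi_b|[X,W]|\psi_b\rangle|\le\sqrt2\,\Big(\|\partial(X^\dagger)\phi_b\|\,\|\psi_b\|+\|\phi_b\|\,\|(\partial X)\psi_b\|\Big).\tag{4}$$

We will use one special case twice. Suppose that $X_\bot=0$ and $\|X_y\|\le2m_y+1$ for all $y$. Then Eq. (3) and the Cauchy–Schwarz inequality give
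$$\|\partial X\|,\ \|\partial(X^\dagger)\|\le h^{-1/2}\Big(\sum_y(2m_y+1)^2\Big)^{1/2}\le\theta_b,\qquad\theta_b:=\sqrt2+2\sqrt{Q_b/h}.\tag{5}$$

*Step 4: Two counting estimates.* We first show that, for each matching and at every time,
$$\sum_b\theta_b^2\|\psi_b\|^2\le27^2 .\tag{6}$$
Let $q=\langle\psi|Q|\psi\rangle$. Filling a cell cannot decrease $Q$, so $\sum_bQ_b\|\psi_b\|^2\le q$. Hence
$$\Big(\sum_b\theta_b^2\|\psi_b\|^2\Big)^{1/2}\le\sqrt2+2\sqrt{q/h}.$$

Writing $y$ into the addressed cell increases $Q$ by at most $2m_y+1$. Apply Eqs. (4) and (5) to $X=Q-Q_b$, with $W\psi$ in place of $\phi$. They show that one application of $W$ increases $q$ by at most
$$2\sqrt2\sum_b\theta_b\|\psi_b\|^2\le4+4\sqrt{2q/h}.$$
The other operations preserve $q$. As long as $q\le162h$, this increase is at most $76$. Since $q$ starts at zero and there are at most $2h$ applications of $W$, induction gives $q\le162h$ throughout. This proves Eq. (6).

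Second, for any vector $\xi$ in a block and any function index $c$, define
$$\alpha_c(\xi)=\mathbf 1[w_c<R]\sum_{y\in L_c}\|\xi_y\| .$$
The Cauchy–Schwarz inequality with weights $m_y$ gives
$$\alpha_c(\xi)^2\le R\sum_{y\in L_c}\frac{\|\xi_y\|^2}{m_y}.$$
Each label $y$ belongs to exactly $m_y$ of the sets $L_c$. Summing over $c$ therefore yields
$$\sum_c\alpha_c(\xi)^2\le R\|\xi\|^2 .\tag{7}$$
This inequality is the reason for using $w_c$, and not merely $|L_c|$, in the progress measure.

*Step 5: The contribution of one block.* Fix $i$, $j$ and a block that addresses function $l$. If $w_i\ge R$ or $w_j\ge R$, then $\Gamma_{ij}$ vanishes on the block, because filling a cell cannot decrease either weight. If $L_i\cap L_j\ne\emptyset$, then $J$ vanishes on the block. We may therefore assume
$$w_i,w_j<R,\qquad L_i\cap L_j=\emptyset .$$

Write $\Gamma_{ij}=gJ+\Delta J$. Here $g=\gamma(w_i)\gamma(w_j)\le1$ is the value for the empty cell. The operator $\Delta$ is diagonal, $\Delta_\bot=0$, and $\Delta_y$ is the change in this value when $y$ is written into the cell.

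(i) *The case $l\notin\{i,j\}$.* The operator $J$ does not depend on the addressed cell and does not act on $S_l$, so $[J,W]=0$. Writing $y$ increases $w_i$ by at most $\mathbf 1[y\in L_i]$, and likewise for $j$. Hence
$$|\Delta_y|\le\frac{\mathbf 1[y\in L_i]+\mathbf 1[y\in L_j]}R .$$
Applying Eqs. (3) and (4) to $\Delta J$ gives
$$|\langle\phi_b|[\Gamma_{ij},W]|\psi_b\rangle|\le\frac{\sqrt2}{R\sqrt h}\sum_{c\in\{i,j\}}\Big(\alpha_c(\phi_b)\|\psi_b\|+\|\phi_b\|\alpha_c(\psi_b)\Big).\tag{8}$$

(ii) *The case $l=i$.* Writing $y$ increases $w_i$ by at most $m_y+1$ and $w_j$ by at most $m_y$. Thus $|\Delta_y|\le(2m_y+1)/R$. By Eq. (5), both $\partial(\Delta J)$ and $\partial((\Delta J)^\dagger)$ have norm at most $\theta_b/R$.

It remains to treat $J$. Write $J_\bot=|\tau\rangle\langle\sigma|$ and $J_y=|\tau_y\rangle\langle\sigma_y|$. Let $s_y$ and $t_y$ be the probabilities that $y\in S_i$ in the states $\sigma$ and $\tau$, respectively. Then
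$$\Pi_y\sigma=\sqrt{s_y}\,\sigma_y,\qquad\Pi_y\tau=\sqrt{t_y}\,\tau_y .$$
Equation (3) becomes
$$\begin{aligned}
(\partial J)\psi_b&=h^{-1/2}\sum_y(\tau_y-\sqrt{s_y}\,\tau)\otimes\langle\sigma_y|\psi_{b,y}\rangle,\\
\partial(J^\dagger)\phi_b&=h^{-1/2}\sum_y(\sigma_y-\sqrt{t_y}\,\sigma)\otimes\langle\tau_y|\phi_{b,y}\rangle .
\end{aligned}\tag{9}$$
The inner products here are partial: their values are vectors in the remaining set registers. We consider three kinds of labels.

For $y\in L_i$, both summands vanish.

For $y\in L_j$, complementarity gives $\tau_y=0$. These labels contribute nothing to the second line of Eq. (9), and at most $h^{-1/2}\alpha_j(\psi_b)$ in norm to the first.

For the remaining $\nu=2h-|L_i|-|L_j|$ labels, the probabilities do not depend on $y$:
$$s_y=s=\frac{h-|L_i|}{2h-|L_i|},\qquad t_y=t=\frac{h-|L_i|}{\nu}.$$
Since $|L_i|,|L_j|<R\le\sqrt h$, we have $\nu\ge2$, $1\le t\nu\le h$, and $0<s\le t<1$.

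For these labels, the vectors $\tau_y-\sqrt t\,\tau$ are orthogonal to $\tau$. Their matrix of inner products has diagonal entries $1-t$ and off-diagonal entries
$$\frac{t\nu-1}{\nu-1}-t=-\frac{1-t}{\nu-1}.$$
Its norm is $(\nu-t\nu)/(\nu-1)\le1$. The same calculation applies to the vectors $\sigma_y-\sqrt s\,\sigma$ for $y\notin L_i$, which are orthogonal to $\sigma$. The bound persists when we restrict this family to our $\nu$ labels.

To obtain the vectors in Eq. (9), we exchange $\sqrt s$ and $\sqrt t$. This adds $(\sqrt t-\sqrt s)^2\mathbf 1\mathbf 1^\top$ to either matrix of inner products. The added matrix has norm
$$\nu(\sqrt t-\sqrt s)^2\le t\nu\Big(1-\frac st\Big)^2\le h\left(\frac{|L_j|}{2h-|L_i|}\right)^2\le\frac{R^2}h\le1 .$$
Both matrices therefore have norm at most $2$. Adding the contributions of the three kinds of labels, we obtain
$$\|(\partial J)\psi_b\|\le h^{-1/2}\big(\sqrt2\,\|\psi_b\|+\alpha_j(\psi_b)\big),\qquad
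\|\partial(J^\dagger)\phi_b\|\le\sqrt{2/h}\,\|\phi_b\| .$$
Since $\sqrt{2/h}\le\theta_b/R$, Eq. (4) now gives
$$|\langle\phi_b|[\Gamma_{ij},W]|\psi_b\rangle|\le\frac{4\sqrt2}R\,\theta_b\|\phi_b\|\|\psi_b\|+\sqrt{\frac2h}\,\|\phi_b\|\,\alpha_j(\psi_b).\tag{10}$$
No term $\alpha_j(\phi_b)$ appears. This is essential in the next step, because $\mu'$ and $i$ determine $j$.

(iii) *The case $l=j$.* The definitions are symmetric, so Eq. (10) holds with $i$ and $j$ exchanged.

*Step 6: Averaging over the hidden pair.* Condition on $\mu$ when estimating $\psi$, and on $\mu'$ when estimating $\phi$. For $c=i$ or $c=j$, Eq. (7) gives
$$\mathbb E\sum_b\alpha_c(\psi_b)^2\le\frac Rk,\qquad\mathbb E\sum_b\alpha_c(\phi_b)^2\le\frac Rk .$$
By the Cauchy–Schwarz inequality, the expected total contribution of Eq. (8) is at most
$$\frac{4\sqrt2}{\sqrt{Rkh}}=\frac{4\sqrt2}{R^2}\le\frac{4\sqrt2}{kR}.$$

Let $\sum'$ denote the sum over blocks that address function $i$. Equations (6) and (7) give
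$$\mathbb E{\sum}'\|\phi_b\|^2\le\frac1k,\qquad
\mathbb E{\sum}'\theta_b^2\|\psi_b\|^2\le\frac{27^2}k,\qquad
\mathbb E{\sum}'\alpha_j(\psi_b)^2\le\frac R{k^2}.$$
The last inequality uses the independence of $i$ and $j$ given $\mu$. The expected total contribution of Eq. (10) is therefore at most
$$\frac{108\sqrt2}{kR}+\frac{\sqrt{2R}}{k\sqrt{kh}}=\frac{109\sqrt2}{kR}.$$
Case (iii) has the same bound. This proves Eq. (2), with constant $222\sqrt2$. Since $\Phi$ must change by at least $0.02$ in $2T$ steps, $T=\Omega(kR)=\Omega(k^{4/3}h^{1/3})$. ∎

### Concentration of kernel values

**Lemma 3.** *Let $0\le\eta\le1/3$. Suppose that $|\tilde c_{ij}-\langle P_i,P_j\rangle|\le\eta p_ip_j$ for all $i,j$, including $i=j$. Substituting these estimates into Eq. (1) changes either kernel by at most $3\eta$.*

**Proof.** Each kernel is $\langle P_i,P_j\rangle$ divided by the geometric or arithmetic mean of $p_i^2$ and $p_j^2$. This mean is at least $p_ip_j$, and the substitution multiplies it by a factor in $[1-\eta,1+\eta]$. Since $0\le K\le1$, the error is at most $2\eta/(1-\eta)\le3\eta$. ∎

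**Proof of Lemma 1.** Matched functions have disjoint images, so their kernel value is zero.

Let $\bar P_l$ be the uniform distribution on $S_l$. Then $\|\bar P_l\|_2^2=1/h$ and $\mathbb E\|P_l-\bar P_l\|_2^2\le2^{-n}\le h^{-3}$. By Markov's inequality,
$$\|P_l-\bar P_l\|_2\le h^{-2/3}\|\bar P_l\|_2$$
fails with probability at most $h^{-2/3}$. It therefore holds for all $O(\sqrt h)$ functions with probability $1-o(1)$. In that event, every inner product differs from that of the $\bar P_l$ by at most $3h^{-2/3}/h$. Lemma 3, applied to the $\bar P_l$, gives
$$\Big|K(l,l')-\frac{|S_l\cap S_{l'}|}h\Big|\le9h^{-2/3}.\tag{11}$$
These errors contribute $o(1)$ to each row sum.

Now fix $l$ and condition on $S_l$. For an independent uniform $h$-subset $S$, put $X=|S_l\cap S|/h-1/2$. Hoeffding's inequality for sampling without replacement [21] gives $\mathbb E e^{zX}\le e^{z^2/8h}$ for all real $z$.

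The index $l$ and its partner, if any, contribute no deviation from $K^\mu$. The two members of any other matched pair contribute opposite deviations. Thus the remaining row sum is at most $2\sum_{v=1}^d|X_v|$, where the $X_v$ are $d\le5k\le\beta\sqrt h/4$ independent copies of $X$. A union bound over their signs gives
$$\Pr\Big[\sum_v|X_v|>\frac\beta4\Big]\le2^d\exp\Big(-\frac{\beta^2h}{8d}\Big)\le e^{-\beta\sqrt h/4}.$$
A union bound over $l$ completes the proof. ∎

### Subroutines for the upper bounds

**Lemma 4.** *Let $Z$ be the number of claws between independent lists of $s$ samples from $P$ and $s'$ samples from $P'$. Put $p=\|P\|_2$ and $p'=\|P'\|_2$, and suppose that $sp,\,s'p'\ge\Lambda\ge1$. Then $Z/(ss')$ has mean $\langle P,P'\rangle$ and variance at most $3(pp')^2/\Lambda$.*

**Proof.** The mean follows from linearity. Two claw indicators are independent unless they share a position. Using $\|P\|_\infty\le p$ and $\|P'\|_\infty\le p'$, we obtain
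$$\begin{aligned}
\operatorname{Var}Z&\le ss'\langle P,P'\rangle+ss'^2\sum_yP(y)P'(y)^2+s^2s'\sum_yP(y)^2P'(y)\\
&\le ss'pp'+ss'^2pp'^2+s^2s'p^2p' .
\end{aligned}$$
After division by $(ss')^2$, each of the three terms is at most $(pp')^2/\Lambda$. ∎

The next lemma is an application of quantum walk search [6,22] and uncomputation [23]. Reusing the state of a collision walk is also the idea behind Ref. [24].

**Lemma 5.** *Consider $m$ lists of length $N$, an integer $1\le r\le N$, a constant integer $\kappa\ge1$, and $0<\delta<1/2$. There is a state $|\Omega\rangle$, preparable with $O(mr\log(1/\delta))$ queries, with the following property. Given a superposition over the names of two distinct lists, a circuit adds their number of claws, capped at $\kappa$, into an output register and returns $|\Omega\rangle$ and its workspace to their initial states. The error in norm is at most $\delta$. The circuit makes $O\big((N/\sqrt r)\log(2N)\log(1/\delta)\big)$ queries.*

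**Proof.** A *table* for a list $\ell$ is the state
$$\Big(N^{-1/2}\sum_{v=1}^N|v\rangle|\ell(v)\rangle\Big)^{\otimes r},$$
which costs $r$ queries. Let $|\Omega\rangle$ contain $O(\log(1/\delta))$ tables for each list.

For two lists, consider the Markov chain on $[N]^r\times[N]^r$ that resamples one uniformly chosen coordinate. It is symmetric and has spectral gap $1/2r$. One table from each list forms its stationary superposition together with the list entries, and an update costs $O(1)$ queries.

Mark a state if it contains a claw that has not yet been found. Checking this needs no queries. If such a claw exists, the marked fraction is at least
$$\big(1-(1-1/N)^r\big)^2\ge(r/2N)^2 .$$
We use the quantum walk search of Ref. [22] in the following form. Given $O(1)$ copies of the stationary superposition of a reversible ergodic chain with gap $g$ and marked fraction at least $\rho$, it finds a marked state with constant probability using $O((g\rho)^{-1/2}\log(2/\rho))$ updates and checks. Here this costs $O((N/\sqrt r)\log(2N))$ queries.

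Repeat the search $O(\log(1/\delta))$ times with fresh tables. Except with probability $\delta^2/4$, this finds all the claws or at least $\kappa$ of them. Run the procedure coherently, add the capped count into the output register, and run the procedure backward. The component with an incorrect count has norm at most $\delta/2$, so the result is within $\delta$ of the desired state. The names of the lists are used only as controls. The errors for different names are therefore orthogonal, and the same bound holds in superposition. ∎

The last lemma combines random hyperplane sketches [25], the halving algorithm [26], and the ordered search for mistakes used in oracle identification [27].

**Lemma 6.** *Fix $\zeta>0$. Let $K$ be a real positive semidefinite $M\times M$ matrix with unit diagonal. Given a quantum oracle for a matrix $\tilde K$ within $\zeta$ of $K$ entrywise, one can recover $K$ within $3\zeta$ entrywise, with probability at least $0.99$, using $\tilde O(M^{3/2})$ calls.*

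**Proof.** Write $K$ as the matrix of inner products of unit vectors. A random hyperplane separates the $i$th and $j$th vectors with probability $\arccos(K_{ij})/\pi$. By Hoeffding's inequality, for some $d=O(\zeta^{-2}\log M)$ there are strings $z_1,\dots,z_M\in\{0,1\}^d$ such that
$$H_{ij}=\cos\big(\pi\operatorname{dist}(z_i,z_j)/d\big)$$
is within $\zeta$ of $K_{ij}$ for all $i,j$. Here $\operatorname{dist}$ is the Hamming distance. Call every matrix of this form a candidate. There are at most $2^{Md}$ candidates, and at least one is within $2\zeta$ of $\tilde K$.

Process the $M^2$ entries in a fixed order. Predict each entry by its median over the remaining candidates. Call the prediction a mistake if it differs from $\tilde K$ by more than $2\zeta$. After a mistake, discard every candidate that differs from $\tilde K$ by more than $2\zeta$ at that entry. This discards at least half of the candidates and keeps the good one. Hence there are at most $Md$ mistakes.

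The predictions do not change between mistakes. Quantum minimum finding [28] on intervals of doubling length therefore locates the next mistake, at distance $t$, with $\tilde O(\sqrt t)$ calls and failure probability at most $10^{-3}M^{-2}$. The same bound applies to the final interval, which contains no mistake. There are at most $Md+1$ intervals, and their lengths sum to at most $M^2$. By the Cauchy–Schwarz inequality, the total number of calls is
$$\tilde O\big(\sqrt{(Md+1)M^2}\big)=\tilde O(M^{3/2}).$$
We stop if this budget is exceeded. Output $\tilde K_{ij}$ at each mistake and the prediction elsewhere. Every output is within $2\zeta$ of $\tilde K$, and hence within $3\zeta$ of $K$. ∎
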